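# Dynamical Stability of SGD under Random Reshuffling: Only the Non-uniformity Term Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Ma and E showed that a global minimum is linearly stable for SGD with independent batches if a matrix built from a sharpness term and a non-uniformity term has norm at most one. We study batches drawn without replacement across steps, as in random reshuffling. There the criterion is false as stated, even for convex quadratics. We prove that it holds again once the non-uniformity term is multiplied by $1+O(\rho)$, where $\rho\le1$ is the fraction of the data used between shuffles. The sharpness term is unchanged, and the dependence on $\rho$ is of optimal order for every batch size. The underlying second-moment bound holds for all learning rates and dimensions, has prefactor one, and needs no convexity. In contrast, the exact criterion for independent batches cannot be repaired by multiplying its noise term by any constant.

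## 1 Introduction

An over-parameterized model has many global minima, and dynamical stability is one way to ask which of them an optimizer can keep. Wu, Ma and E [1] gave a sufficient condition for the stability of SGD in terms of the mean and the variance of the sample Hessians. The mean determines the sharpness of the minimum and the variance determines its non-uniformity. Later work found the exact mean-square condition [2, 3].

These results assume that each batch is independent of the previous ones. In practice the data are usually shuffled and then read in order. The current iterate is then correlated with the next batch, and the one-step recursion behind [1, 2, 3] is lost. Convergence theory for reshuffling typically avoids this difficulty by taking the learning rate so small that no single step expands distances [7, 8]. Near the stability threshold, single steps can expand.

In this paper we remove the independence assumption from the main theorem of [1] without restricting the learning rate. We first give a small example in which reshuffled SGD escapes from a minimum that satisfies the criterion of [1]. We then prove that a bounded correction to the non-uniformity term is always enough. In particular the sharpness boundary $2/\eta$, near which [1] observed the minima selected by gradient descent, stays where it is. Finally we show that the correction has the right order, and that the exact criterion of [2, 3] admits no correction of this kind.

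## 2 The Mechanism of Escape under Reshuffling

Take the graph on the eight elements of $\mathbb F_2^4/\langle(1,1,1,1)\rangle$, in which $v$ and $v+e_j$ are joined by an edge of color $j\in\{1,2,3,4\}$. Split the vertex $0$ into a vertex $o$ that keeps colors 1, 2 and a vertex $o'$ that keeps colors 3, 4. Let $A_j$ be the $9\times9$ adjacency matrix of color $j$. Let $\Pi_0$ be the coordinate projection onto $\{o,o'\}$, and put
$$A_5=A_6=A_7=-(I+\tfrac23\Pi_0)^{1/2},\qquad f_j(x)=\tfrac12x^\top(I-A_j)x .$$
Each $f_j$ is convex, and a step on $f_j$ with learning rate 1 multiplies $x$ by $A_j$. Since $\sum_{j\le4}A_j^2=4I-2\Pi_0$, we have $\frac17\sum_jA_j^2=I$. Thus the criterion of [1] holds, and independent sampling keeps $\mathbb E\|x_t\|^2$ constant.

**Intuitive explanation** Samples 5, 6, 7 expand the coordinates $o,o'$, and the other four samples compensate on average. Under reshuffling, an iterate that leaves these coordinates returns exactly when all four compensating samples have been used up.

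**Formal argument** Start at $o$, and order the samples by independent uniform times in $[0,1]$. With probability $1/2$ the first color is 3 or 4 and the iterate becomes zero. Otherwise it leaves $\{o,o'\}$ at the first color and returns at the fourth. The total time $U$ before the first color and after the fourth has the $\mathrm{Beta}(2,3)$ law, independently of the order of the colors. So one epoch multiplies the expected squared norm by
$$\tfrac12\,\mathbb E\big(1+\tfrac23U\big)^3=\tfrac12\Big(1+\tfrac45+\tfrac4{15}+\tfrac{32}{945}\Big)=\tfrac{397}{378}>1 .$$
The same holds from $o'$, so the second moment grows exponentially.

## 3 Linear Stability Analysis

Let $f=\frac1n\sum_{i=1}^nf_i$ with $n\ge2$. Let $x^*=0$ be a global minimum at which every $\nabla f_i$ vanishes, and put $H_i=\nabla^2f_i(x^*)$. The linearized SGD is
$$x_t=\Big(I-\frac\eta B\sum_{i\in b_t}H_i\Big)x_{t-1},\qquad |b_t|=B. \tag{1}$$

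**Definition 1** (Reshuffling). Let $mB\le n$. Time is divided into windows of $m$ steps. For each window an independent uniform permutation of the data is drawn, and its first $m$ blocks of size $B$ are the batches. We write $\rho=mB/n$.

The case $m=1$ is the model of [1]. The case $m=\lfloor n/B\rfloor$ is *random reshuffling*, with an incomplete last batch dropped.

**Definition 2** (Linear stability [1]). The minimum is *linearly stable* if there is a constant $C$ with $\mathbb E\|x_t\|^2\le C\|x_0\|^2$ for all $t$ and $x_0$.

### 3.1 Stochastic Gradient Descent with Reshuffling

**Definition 3.** As in [1], let $H=\frac1n\sum_iH_i$ and $\Sigma=\frac1n\sum_i(H_i-H)^2$. The *sharpness* is $a=\lambda_{\max}(H)$ and the *non-uniformity* is $s=\lambda_{\max}(\Sigma^{1/2})$. For $\gamma\ge1$ put
$$\Lambda(\gamma)=\lambda_{\max}\big\{(I-\eta H)^2+\gamma\,\eta^2p\,\Sigma\big\},\qquad p=\frac{n-B}{B(n-1)} .$$

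Theorem 1 of [1] states that $\Lambda(1)\le1$ implies linear stability when $m=1$. Its proof gives $\mathbb E\|x_t\|^2\le\Lambda(1)^t\|x_0\|^2$. Our main result extends this bound to every window length.

**Theorem 1.** *Let $H_1,\dots,H_n$ be symmetric matrices of any size. For every learning rate $\eta$, batch size $B$ and window length $m$,*
$$\mathbb E\|x_t\|^2\le\Lambda(\gamma)^t\,\|x_0\|^2\quad\text{for all }t\ge0, \tag{2}$$
*where $\gamma=1+170\rho$. If $B\ge32$, one may take $\gamma=1+22\rho$. In particular, $x^*$ is linearly stable if $\Lambda(\gamma)\le1$.*

The proof is in Appendix A. The first step is the same for every $m$, so $\Lambda(1)\le1$ is necessary for stability with $C=1$. Theorem 1 therefore determines this property up to the factor $\gamma$ in the non-uniformity term.

**The sharpness-non-uniformity diagram under reshuffling** The minima with $\Lambda(\gamma)\le1$ lie in the rectangle $a\le2/\eta$, $s\le1/(\eta\sqrt{\gamma p})$. It has the same width as the rectangle of [1], and its height is smaller by $\sqrt\gamma$. For large batches almost the whole width is certified.

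**Corollary 1.** *If $0\preceq H_i\preceq LI$ for all $i$, then $\mathbb E\|x_t\|^2\le\|x_0\|^2$ for all $t$ whenever*
$$0<\eta\le\frac{2}{a+\gamma L/B}.$$

*Proof.* We have $\Sigma\preceq LH$, $H^2\preceq aH$ and $p\le1/B$. Hence the matrix in Definition 3 is at most $I-\eta(2-\eta a-\gamma\eta L/B)H\preceq I$. ∎

Independent SGD is unstable for $\eta>2/a$. So reshuffling can lower its stability threshold only by a relative amount $O(L/(aB))$, uniformly in the dimension and in $n$.

### 3.2 Some Remarks

**Schedules** The proof allows the learning rate and the Hessians to depend deterministically on the step. Then $\Lambda(\gamma)^t$ is replaced by the product of the values at the individual steps.

**Escape probability** If $\Lambda(\gamma)\le1$, then $\|x_{km}\|^2$ is a supermartingale in $k$. Hence the probability that $\|x_{km}\|$ ever exceeds $u\|x_0\|$ is at most $u^{-2}$.

## 4 Lower Bounds

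We test Theorem 1 against explicit constructions. The proofs are in Appendix B.

### 4.1 The correction has the optimal order

**Theorem 2.** *Fix $B\ge1$, $\rho_0\in(0,1]$ and $1\le\gamma\le1+\rho_0/3$. For all large $n$, with $m=\lfloor\rho_0n/B\rfloor$, there are positive semidefinite $H_i$ for which (2) fails. If $B=1$ and $\rho_0=1$, the same is true for every $1\le\gamma<e$.*

Thus the best multiplier in (2) that is valid for all $n$ is $1+\Theta(\rho)$, for every batch size.

### 4.2 The exact criterion cannot be corrected in this way

On symmetric matrices with the Frobenius inner product, define the self-adjoint operator
$$Q_\gamma(X)=(I-\eta H)X(I-\eta H)+\frac{\gamma\eta^2p}{n}\sum_i(H_i-H)X(H_i-H).$$
For independent batches, $Q_1$ propagates the second moment, and $\|Q_1\|\le1$ is the exact stability criterion [2, 3].

**Theorem 3.** *Let $\gamma\ge1$ be arbitrary and let $B=1$.*

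1. *There are positive semidefinite $H_i$ such that, at $\eta=1$, we have $\|Q_\gamma\|\le1$ but random reshuffling is unstable.*
2. *There are symmetric $H_i$ with $H\succ0$ such that independent SGD is stable for all $0<\eta\le\gamma/2$, but random reshuffling is unstable at $\eta=1$.*

The criterion of [1] is more conservative than the exact one for independent batches. Theorems 1 and 3 show that it is also more robust to a change of sampler.

## 5 Related Work and Discussion

Ma and Ying [2] characterized moment stability of linearized SGD, and Mulayoff and Michaeli [3] found the mean-square threshold in closed form. Dexter et al. [4] related instability to a coherence measure of the Hessians. Chemnitz and Engel [5] treated nonlinear SGD through its Lyapunov exponent. All of these works use independent batches. Andreyev and Beneventano [6] argued that sampling without replacement does not materially shift the edge of stability. Corollary 1 proves a one-sided statement of this kind for large batches, while Section 2 and Theorem 3 show that some qualification is needed.

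Mishchenko et al. [7] and Z. Liu [8] prove convergence rates for reshuffling with learning rates at most of order $1/L$. They allow nonlinear losses and gradient noise at the minimum, which we do not.

**Products of matrices** Recht and Ré [9] conjectured that products sampled without replacement are no larger on average than independent products. Lai and Lim [10] and De Sa [11] disproved this. The simplex vectors in Appendix B are taken from De Sa's construction. Peng [12] and X. Liu [13] proved the comparison for the mean iterate at small learning rates, the latter up to the optimal order $\eta L\asymp n^{-1/2}$. Inequality (2) is a corrected comparison for the second moment, valid at all learning rates.

Some ingredients of our proof have precedents. In [13], the pair correlations of a permutation are represented by an imaginary Gaussian perturbation. Our complex auxiliary variables are similar in spirit, but they represent all correlations exactly. Lemma 1 uses Pólya's criterion for positive definite sequences. Encoding distinctness by variables with vanishing products, and splitting a multiplication operator by degree, are standard devices.

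## 6 Conclusion

The stability criterion of Wu, Ma and E survives reshuffling with its sharpness term intact and its non-uniformity term multiplied by $1+O(\rho)$. For the second-moment bound behind the criterion, this order is optimal. Our results concern the linearized dynamics, and the condition is sufficient rather than necessary for stability. The constants are not optimized: for single-sample random reshuffling, the best multiplier in (2) lies between $e$ and $171$.

## A Proof of Theorem 1

We first write the expectation over the permutation as an average of complex linear functionals under which different samples are independent. We then bound each functional by a weighted norm that does not increase along the iteration.

### A.1 Normalization

The case $m=1$ follows from [1], so let $m\ge2$. The windows are independent, so it suffices to treat $t\le m$. Put
$$h=\frac Bn,\qquad K=\min(mB,2m),\qquad R=\begin{cases}1+2K/n,&K\le n/2,\\ 3,&K>n/2,\end{cases}$$
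$$\delta=(1+1/B)R^2\rho,\qquad \Gamma=R+8\delta .$$

We check that $\Gamma\le\gamma pB$. Since $m\ge2$,
$$\frac1{pB}=1+\frac{B-1}{n-B}\le1+(1-1/B)\rho .$$
Also $R\le\min(3,1+4\rho)$ and $(1+1/B)(2-1/B)\le9/4$. Hence $\Gamma/(pB)\le1+7\rho+162\rho$. If $B\ge32$, then $R\le1+\rho/8$ and $(1+1/B)(2-1/B)\le2.032$, so $\Gamma/(pB)\le1+1.25\rho+20.6\rho$.

If $\Lambda(\gamma)=0$, every step is the zero map. Otherwise divide each step by $\sqrt{\Lambda(\gamma)}$. It remains to prove $\mathbb E\|x_t\|^2\le\|x_0\|^2$ for
$$x_t=\Big(M+\frac1B\sum_{j\in b_t}Y_j\Big)x_{t-1},$$
where $M$ and $Y_j$ are real symmetric $d\times d$ matrices with
$$\sum_jY_j=0,\qquad \frac{\Gamma}{nB}\sum_jY_j^2\preceq J:=I-M^2 . \tag{3}$$
Nothing below requires $M$ and $Y_j$ to be the same at different steps.

### A.2 Decoupling the samples

Write $(n)_k=n(n-1)\cdots(n-k+1)$.

**Lemma 1.** *There is a complex random variable $r$ with $|r|=R$ and $\mathbb Er^k=n^k/(n)_k$ for $0\le k\le K$.*

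*Proof.* Let $a_k=R^{-k}n^k/(n)_k$. We need a probability measure on the unit circle with Fourier coefficients $a_0,\dots,a_K$. The ratio $a_{k+1}/a_k=n/(R(n-k))$ increases with $k$, so $(a_k)$ is convex.

Suppose $(a_k)$ is nonincreasing up to $k_0$, and put $\tilde a_k=a_{\min(k,k_0)}$. Then
$$\tilde a_k=a_{k_0}+\sum_{j\ge1}j(\tilde a_{j-1}-2\tilde a_j+\tilde a_{j+1})\,(1-k/j)_+ ,$$
with nonnegative weights. So $(\tilde a_k)$ is the Fourier sequence of a mixture of a point mass and Fejér kernels.

If $K\le n/2$, we can take $k_0=K$, because $(1+2x)(1-x)\ge1$ on $[0,1/2]$. This finishes the first case.

If $R=3$, take $k_0=\lfloor2n/3\rfloor+1$. The sequence $(a_k)$ increases after $k_0$. The term $j=1$ of the mixture is the uniform measure, with weight $1-2a_1+a_2\ge4/9$. Add to it the signed density $2\sum_{k_0<k\le n}(a_k-a_{k_0})\cos k\theta$, which corrects the remaining coefficients. By Stirling's bound its absolute value is at most
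$$\frac{2n}3a_n\le\frac23\sqrt{\frac n{2\pi}}\Big(\frac e3\Big)^n<0.37<\frac49 .$$
The measure therefore stays nonnegative. ∎

Let $\zeta_1,\dots,\zeta_m$ be independent of each other and of $r$, each uniform on $\{1\pm\mathrm i/\sqrt B\}$. Then $\mathbb E\zeta_t=1$ and $\mathbb E\zeta_t^2=1-1/B$. Put $\nu_t=hr\zeta_t$, so that
$$|\nu_t|^2=h\delta/m . \tag{4}$$

Introduce commuting variables $z_{tj}$, for $t\le m$ and $j\le n$, subject to $z_{tj}z_{t'j}=0$ for $t\ne t'$. The indicators $\mathbf 1\{j\in b_t\}$ satisfy these relations. Define vector-valued polynomials
$$X_0=x_0,\qquad X_t=\Big(M+\frac1B\sum_jz_{tj}Y_j\Big)X_{t-1}.$$
Substituting the indicators for the variables gives $x_t$. Given $r$ and $\zeta$, let $\varphi$ be the linear functional that is multiplicative across different $j$ and satisfies
$$\varphi(1)=1,\qquad\varphi(z_{tj})=\nu_t,\qquad\varphi(z_{tj}^k)=hr\quad(k\ge2).$$

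**Lemma 2.** $\mathbb E\|x_t\|^2=\mathbb E_{r,\zeta}\,\varphi(X_t^\top X_t)$.

*Proof.* A nonzero monomial of $X_t^\top X_t$ has degree at most two in the variables of each step. Let $I_\tau$ be the set of samples that it contains at step $\tau$. These sets are disjoint. With $k=\sum_\tau|I_\tau|$, the expectation of the monomial under reshuffling is
$$\frac{\prod_\tau(B)_{|I_\tau|}}{(n)_k}.$$
Under $\varphi$, the factors $z_{\tau j}$, $z_{\tau j}^2$ and $z_{\tau i}z_{\tau j}$ with $i\ne j$ contribute $hr\zeta_\tau$, $hr$ and $(hr\zeta_\tau)^2$ respectively. Averaging over $\zeta$ gives $(r/n)^k\prod_\tau(B)_{|I_\tau|}$. If this product is nonzero, then $k\le K$, and Lemma 1 gives the claim. ∎

### A.3 A nonincreasing norm

Fix $r$ and $\zeta$. Put $\chi_{tj}=z_{tj}-\nu_t$ and $\mathcal K_j=\operatorname{span}\{1,\chi_{1j},\dots,\chi_{mj}\}$. Then
$$X_t\in\mathbb C^d\otimes\mathcal K_1\otimes\dots\otimes\mathcal K_n .$$
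It has degree at most $t$ and involves only the $\chi_{\tau j}$ with $\tau\le t$.

For $\mu>0$, give $\mathcal K_j$ the Hermitian inner product in which the displayed basis is orthogonal, with $\|1\|=1$ and $\|\chi_{tj}\|^2=\mu h$. Let $\|\cdot\|_\mu$ be the resulting norm on the tensor product.

**Lemma 3.** $|\varphi(X_t^\top X_t)|\le\|X_t\|_{R+\delta}^2$.

*Proof.* We have $\varphi(\chi_{\tau j})=0$ and $\varphi(\chi_{\tau j}\chi_{\tau'j})=hr\mathbf 1\{\tau=\tau'\}-\nu_\tau\nu_{\tau'}$. By (4), this $m\times m$ matrix has norm at most $h(R+\delta)$. So for $\mu=R+\delta$, the bilinear form $(f,g)\mapsto\varphi(fg)$ has norm at most one on each $\mathcal K_j$. The form $\varphi(X^\top X')$ is the tensor product of these forms with the standard bilinear form on $\mathbb C^d$. It therefore also has norm at most one. ∎

**Lemma 4.** *If $0<\mu\le R+4\delta$, then $\|X_t\|_\mu\le\|X_{t-1}\|_{\mu+3\delta/m}$.*

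*Proof.* All norms are $\|\cdot\|_\mu$ unless indicated, and we write $c=X_{t-1}$.

*Step 1: decomposition.* On $\mathcal K_j$, let $N_j$ be the orthogonal projection onto the span of the $\chi_{\tau j}$. Define $T_j$ by $T_j1=0$ and $T_j\chi_{\tau j}=\nu_\tau1$. Then $T_j=T_jN_j$, and $\|T_j\|^2\le\delta/\mu$ by (4). Both operators commute with matrices acting on $\mathbb C^d$.

For $\tau<t$ we have $z_{tj}\chi_{\tau j}=-\nu_\tau z_{tj}$. Hence
$$z_{tj}c=(\nu_t+\chi_{tj})F_jc,\qquad F_j=I-N_j-T_j,$$
and $F_jc$ contains no variable of sample $j$. Using $\sum_jY_j=0$, we get
$$X_t=y+\frac1B\sum_j\chi_{tj}Y_jF_jc,\qquad y=Mc+v,\qquad v=-\frac{\nu_t}B\sum_jY_j(N_j+T_j)c .$$
The variable $\chi_{tj}$ occurs only in the $j$-th summand, so the $n+1$ terms of $X_t$ are orthogonal. Therefore
$$\|X_t\|^2=\|y\|^2+\frac\mu{nB}\sum_j\|Y_jF_jc\|^2. \tag{5}$$

*Step 2: the available dissipation.* Put $\mathcal E=\langle c,Jc\rangle$, $\mathcal N=\sum_j\|N_jc\|^2$, and
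$$D_0=\frac1{nB}\sum_j\|Y_j(I-N_j)c\|^2,\quad D_1=\frac1{nB}\sum_j\|Y_jN_jc\|^2,\quad D_2=\frac1{nB}\sum_j\|Y_jy\|^2 .$$
We have $J^{1/2}y=MJ^{1/2}c+J^{1/2}v$, and the block row $[M\ \ J^{1/2}]$ has norm one. So $\langle y,Jy\rangle\le\mathcal E+\|v\|^2$, and (3) gives
$$\Gamma(D_0+D_1)\le\mathcal E,\qquad\Gamma D_2\le\mathcal E+\|v\|^2. \tag{6}$$

*Step 3: the second term of (5).* We have
$$\|Y_jF_jc\|\le\|Y_j(I-N_j)c\|+\sqrt{\delta/\mu}\,\|Y_jN_jc\|.$$
Squaring and applying the arithmetic–geometric mean inequality gives
$$\frac\mu{nB}\sum_j\|Y_jF_jc\|^2\le(\mu+2\delta)D_0+\Big(\frac\mu2+\delta\Big)D_1. \tag{7}$$

*Step 4: the first term of (5).* Expanding $\|y-v\|^2=\|Mc\|^2=\|c\|^2-\mathcal E$ gives
$$\|y\|^2=\|c\|^2-\mathcal E-\|v\|^2+2\operatorname{Re}\langle y,v\rangle. \tag{8}$$
Since $N_j$ is a projection and $Y_j$ is symmetric,
$$|\langle y,Y_jN_jc\rangle|\le\|N_jy\|\,\|Y_jN_jc\|,\qquad|\langle y,Y_jT_jc\rangle|\le\sqrt{\delta/\mu}\,\|Y_jy\|\,\|N_jc\| .$$
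The operator $\sum_jN_j$ multiplies each monomial in the $\chi$ variables by its degree. The degree of $v$ is at most $m$, and $\|M\|\le1$. Hence
$$\Big(\sum_j\|N_jy\|^2\Big)^{1/2}\le\sqrt{\mathcal N}+\sqrt m\,\|v\| .$$
By (4), $nB|\nu_t/B|^2=\delta/m$. The Cauchy–Schwarz inequality now yields
$$\begin{aligned}2|\langle y,v\rangle|&\le2\sqrt{\frac{\delta D_1\mathcal N}m}+2\sqrt{\delta D_1}\,\|v\|+2\delta\sqrt{\frac{D_2\mathcal N}{m\mu}}\\&\le\Big(\frac\mu2D_1+\frac{2\delta\mathcal N}{m\mu}\Big)+\Big(2\delta D_1+\frac{\|v\|^2}2\Big)+\Big(\delta D_2+\frac{\delta\mathcal N}{m\mu}\Big).\end{aligned} \tag{9}$$

*Step 5: conclusion.* Combining (5), (7), (8) and (9),
$$\|X_t\|^2\le\|c\|^2+\frac{3\delta}{m\mu}\mathcal N+\Big[(\mu+3\delta)(D_0+D_1)+\delta D_2-\mathcal E-\frac{\|v\|^2}2\Big].$$
By (6) the bracket is nonpositive, because $\mu+4\delta\le\Gamma$ and $\delta\le\Gamma/2$. Write $c=\sum_kc_k$, where $c_k$ is homogeneous of degree $k$ in the $\chi$ variables. Bernoulli's inequality gives
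$$\|X_t\|^2\le\sum_k\Big(1+\frac{3\delta k}{m\mu}\Big)\|c_k\|^2\le\sum_k\Big(1+\frac{3\delta}{m\mu}\Big)^k\|c_k\|^2=\|c\|^2_{\mu+3\delta/m}.\qquad∎$$

Apply Lemma 4 a total of $t\le m$ times, starting from $\mu=R+\delta$. The parameter never exceeds $R+4\delta$, so $\|X_t\|_{R+\delta}\le\|x_0\|$ for every $r$ and $\zeta$. Lemmas 2 and 3 then give $\mathbb E\|x_t\|^2\le\|x_0\|^2$. This proves Theorem 1. ∎

## B Synthetic Examples

We take $\eta=1$ and specify the matrices $A_j=I-H_j$. Replacing every $A_j$ by $\varepsilon A_j$ multiplies both sides of (2) by $\varepsilon^{2t}$, and makes every $H_j$ positive semidefinite if $\varepsilon$ is small. So for Theorem 2 it suffices to find symmetric examples.

### B.1 A solvable family

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$, and let $y_j=\Pi e_j$. Then $\sum_jy_j=0$, $\sum_jy_jy_j^\top=\Pi$, and $y_i^\top y_j=\mathbf 1\{i=j\}-1/n$. On $\mathbb Ru\oplus\mathbf 1^\perp$, with $u$ a unit vector, define
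$$A_j=\begin{pmatrix}\alpha&\beta y_j^\top\\ \beta y_j&q\big(\Pi+\kappa B(\Pi/n-y_jy_j^\top)\big)\end{pmatrix}.$$
The mean of these matrices is $\operatorname{diag}(\alpha,q\Pi)$. The off-diagonal blocks of $\Sigma$ are multiples of $\sum_jy_j=0$, and
$$\Sigma\preceq\operatorname{diag}\big(\beta^2,\ (\beta^2+q^2\kappa^2B^2)\Pi/n\big). \tag{10}$$

Start at $x_0=u$, and let $h=B/n$. In the first window we can write $x_t=w_tu+\sum_jc_jy_j$, where the sum runs over the samples already used. Put $S_t=\sum_jc_j$. An unused sample $k$ has $y_k^\top x_t=-S_t/n$. So one step multiplies each existing $c_j$ by $g=q(1+\kappa h)$, and creates $B$ new coefficients equal to $\beta w_t/B+q\kappa S_t/n$. Whatever the permutation,
$$\begin{pmatrix}w_{t+1}\\S_{t+1}\end{pmatrix}=\begin{pmatrix}\alpha&-\beta/n\\\beta&q(1+2\kappa h)\end{pmatrix}\begin{pmatrix}w_t\\S_t\end{pmatrix},\qquad\|x_t\|^2=w_t^2+\sum_jc_j^2-\frac{S_t^2}n. \tag{11}$$

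### B.2 Proof of Theorem 2

Take $\beta=1/n$ and $\kappa=1/\gamma$. Choose $\alpha>0$ and $q<0$ by
$$\alpha^2=1-\gamma p\beta^2,\qquad q^2\big(1+\gamma p\kappa^2B^2/n\big)=1-\gamma p\beta^2/n .$$
Then $\Lambda(\gamma)\le1$ by (10). As $n\to\infty$, we have $p=1/B+O(1/n)$ and $g^2=1+h/\gamma+O(n^{-2})$.

The diagonal entries of the matrix in (11) are $1+O(1/n)$ and $-1+O(1/n)$. Its eigenvalues differ from them by $O(\beta^2/n)$, with eigenvectors $(1,O(\beta))$ and $(O(\beta/n),1)$. Hence, uniformly in $t\le m$,
$$w_t=\alpha^t+O(\beta^2),\qquad S_t=O(\beta).$$
Each new coefficient is therefore $(\beta/B)(1+O(1/n))$, and
$$\|x_m\|^2=1-\frac{\gamma m\beta^2}B+\frac{\beta^2}B\sum_{k<m}g^{2k}+O(\beta^2)\ge1+\frac{m\beta^2}B\Big(1+\frac{\rho_0}{2\gamma}-\gamma+o(1)\Big).$$
Since $\gamma(\gamma-1)\le4\rho_0/9<\rho_0/2$, this exceeds one for large $n$. So (2) fails.

For the second assertion, let $B=1$ and $m=n$. Index the coordinates by the sequences of distinct elements of $\{1,\dots,n\}$. Join a sequence of length $k$ to its extension by $j$ with an edge of color $j$ and weight $(n-k+1)^{-1/2}$. Let $A_j$ be the weighted adjacency matrix of color $j$.

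Each color is a matching, so $\sum_jA_j^2$ is diagonal. Its entry at a sequence of length $k$ is at most $\frac{n-k}{n-k+1}+\frac1{n-k+2}\le1$. Hence $\Lambda(\gamma)\le\gamma\|\frac1n\sum_jA_j^2\|\le\gamma/n$. Starting from the empty sequence, $\|x_n\|^2=1/(n+1)!$ for every permutation. So (2) requires $\gamma^n\ge n^n/(n+1)!$, which fails for large $n$ if $\gamma<e$. ∎

### B.3 Proof of Theorem 3

In the family of B.1 take $B=1$, $m=n$, and
$$\kappa=1/\gamma,\qquad b=\sqrt{\kappa^2+\pi^2},\qquad\alpha=q,\qquad\beta=qb/\sqrt n .$$
Then $A_j=q(I+Z_j)$, where
$$Z_j=\frac b{\sqrt n}(uy_j^\top+y_ju^\top)+\kappa\Big(\frac\Pi n-y_jy_j^\top\Big).$$

*Independent sampling.* The map $\mathcal Z(X)=\sum_jZ_jXZ_j$ is self-adjoint and preserves positive semidefiniteness. Hence $|\langle X,\mathcal ZX\rangle|\le\langle|X|,\mathcal Z|X|\rangle$ for symmetric $X$. Let $X\succeq0$ with $\|X\|_F=1$. Then $\sum_j(y_j^\top Xy_j)^2\le1$ and $(u^\top Xu)\sum_jy_j^\top Xy_j\le\sqrt n$. The triangle inequality gives
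$$\langle X,\mathcal ZX\rangle^{1/2}=\Big(\sum_j\|X^{1/2}Z_jX^{1/2}\|_F^2\Big)^{1/2}\le\theta_n:=2bn^{-1/4}+\kappa n^{-1/2}+\kappa .$$
Choose $q$, of either sign, with $q^2(1+\gamma\theta_n^2/n)=1$. Then $\|Q_\gamma\|\le1$, and $q^{2n}\to e^{-\gamma\kappa^2}=e^{-1/\gamma}$.

*Reshuffling.* By (11), one step multiplies $(w_t,S_t/\sqrt n)^\top$ by $q(I+G/n)$, where
$$G=\begin{pmatrix}0&-b\\b&2\kappa\end{pmatrix}.$$
The eigenvalues of $G$ are $\kappa\pm\mathrm i\pi$, so $e^G=-e^\kappa I$. Thus $w_n^2\to e^{1/\gamma}$, and $w_n^2>1$ for large $n$.

Let $P$ be the product of the matrices in one epoch, and let $\mathcal R(X)=\mathbb E[PXP^\top]$. Reversing a uniform permutation preserves its law, so $\mathcal R$ is self-adjoint. For $X=uu^\top$ we have $\langle X,\mathcal RX\rangle=w_n^2$. Jensen's inequality for the spectral measure gives
$$\mathbb E(u^\top x_{2kn})^2=\langle X,\mathcal R^{2k}X\rangle\ge w_n^{4k}\to\infty\qquad(k\to\infty).$$
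So random reshuffling is unstable for either sign of $q$.

For part 1, take $q<0$. For large $n$ we have $\|Z_j\|\le2$, so $H_j=I+|q|(I+Z_j)\succeq0$.

For part 2, take $q>0$, so that $H=(1-q)I\succ0$. At learning rate $\eta$,
$$\|Q_1\|\le(1-\eta(1-q))^2+\eta^2(1-q^2)/\gamma .$$
This is at most one when $\eta\big(1-q+(1+q)/\gamma\big)\le2$. Since $q\to1$, this covers all $\eta\le\gamma/2$ for large $n$. ∎
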